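# The Worst-Case Slowdown of Lipschitz Monotone Systems under Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic stability of the origin of a monotone system on the positive orthant is known to survive bounded and unbounded delays. We determine how much of the speed of convergence survives. Near the origin, a locally Lipschitz system of this kind can be written as $\dot x(t)=-\ell x(t)+G(x(t),x(t-\tau(t)))$, where $G$ is order-preserving and has max-norm Lipschitz constants $a,b$ in its two arguments, with $a+b\ge\ell$. We prove that delays bounded by $h$ slow convergence by a factor of at most $1+\kappa h$, where $\kappa=\min_{z>0}(a+be^z)/z$. No homogeneity or particular decay law is assumed. Lipschitz ring networks of growing dimension show that this factor is optimal for all such $\ell,a,b$ and all $h>0$. If the dimension $n$ is prescribed instead of $a$ and $b$, the worst factor is asymptotic to $\ell h\,n/\log n$ as $n\to\infty$. For a class of unbounded delays that includes $\tau(t)=\gamma t$, $0<\gamma<1$, both worst-case constants are found exactly, the second in every dimension.

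## I. Introduction

A dynamical system is monotone if ordered initial conditions produce ordered solutions. Models of this type arise in population dynamics, in power control for wireless networks, and in comparison arguments for interconnected systems. The standard reference is the monograph of Smith [2].

For monotone *linear* systems, delays do not affect stability, and their effect on the decay rate is well understood. Delay-independent stability was extended to homogeneous cooperative systems by Mason and Verwoerd [3]. Feyzmahdavian, Charalambous and Johansson [4], [5] derived decay rates for homogeneous systems under bounded and unbounded delays. Rates also follow from scalar delay inequalities of Halanay type [6], provided that the delayed term is dominated by the damping.

For *general* monotone systems, Devane and Lestas [7] proved that local asymptotic stability is insensitive to bounded delays. Feyzmahdavian, Besselink and Johansson [1] obtained this for unbounded delays as well, by using a max-separable Lyapunov function of the delay-free system as a Razumikhin function. Neither paper compares the speeds of the delayed and delay-free systems. To our knowledge, it has not been established in this generality that a bounded delay costs only a constant factor in time, nor how large the factor can be.

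This paper identifies the best quantitative form of the delay theorem in [1]. It makes three contributions.

First, we bound every delayed solution starting near the origin by a slowed copy of one delay-free solution. The slowdown is estimated in two ways: through Lipschitz constants, independently of the dimension, and through the dimension and the damping, independently of the coupling gains.

Second, we construct globally Lipschitz ring networks which show that the dimension-free estimate is exact. The same networks give the exact worst-case loss in the decay exponent of an exponentially stable system.

Third, we show that the dimension-dependent estimate is exact for unbounded delays of regular growth. For bounded delays, it is asymptotically exact as the dimension or the delay bound tends to infinity. The worst slowdown grows like $n/\log n$, whereas for linear systems it is bounded independently of $n$.

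Section II gives the setting. Upper bounds are stated in Section III and lower bounds in Section IV. Section V combines them, and Section VI concludes. The four theorems are proved in the Appendix.

*Notation.* Inequalities between vectors, including strict ones, hold in every component. The vector of ones is $\mathbf 1$, the norm $\|\cdot\|$ is the max-norm, and $r^+=\max\{r,0\}$, applied componentwise to vectors. Logarithms are natural.

## II. Problem Statement and Preliminaries

Consider the system
$$
\dot x(t)=g\bigl(x(t),x(t-\tau(t))\bigr),\qquad g(x,y)=-\ell x+G(x,y), \tag{1}
$$
on $\mathbb R^n_+$, with $\ell>0$, and its delay-free version
$$
\dot x=f(x):=g(x,x). \tag{2}
$$

### A. Preliminaries on Monotone Systems with Delays

The admissible delays are those of [1].

**Assumption 1.** The delay $\tau:\mathbb R_+\to\mathbb R_+$ is continuous, and $t-\tau(t)\to\infty$.

The initial condition is a continuous function $\varphi$ on $[-\tau_{\max},0]$, where $\tau_{\max}=-\inf_{t\ge0}(t-\tau(t))$.

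**Assumption 2.** There are a vector $v>0$ and constants $a\ge0$, $b>0$, $m>0$ such that, with $\mathcal X=\{x\mid 0\le x\le v\}$:

1. $G(0,0)=0$, and on $\mathcal X\times\mathcal X$ the map $G$ is order-preserving in both arguments and satisfies
$$
\|G(x,y)-G(x',y')\|\le a\|x-x'\|+b\|y-y'\|; \tag{3}
$$
2. $f(v)\le-m\mathbf 1$, and the solution $\omega$ of (2) with $\omega(0)=v$ tends to zero.

We call $\ell$ the damping and $a,b$ the gains. The second property follows from asymptotic stability.

**Proposition 1** ([1, Remark 2]). *Let $\dot x=f(x)$ be a monotone system on $\mathbb R^n_+$, with $f$ locally Lipschitz and $f(0)=0$. If the origin is asymptotically stable, then some $v>0$ in its region of attraction satisfies $f(v)<0$.*

The delay theorem [1, Theorem 2] concerns locally Lipschitz maps $g$ with $g(0,0)=0$ that are order-preserving in $y$ and satisfy the Kamke condition in $x$:
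$$
x'\le x,\ \ x_i'=x_i\quad\Longrightarrow\quad g_i(x',y)\le g_i(x,y).
$$
It states that the origin of (2) is asymptotically stable if and only if the origin of (1) is so for all delays satisfying Assumption 1.

Every such stable system satisfies Assumption 2. Indeed, take $v$ from Proposition 1, and let $L_1,L_2>0$ be Lipschitz constants of $g$ in $x$ and $y$ on $\mathcal X\times\mathcal X$. Then $G=g+L_1x$ is order-preserving there, and we may choose
$$
\ell=L_1,\qquad a=2L_1,\qquad b=L_2. \tag{4}
$$
Some of our results require $a+b\ge\ell$. This holds for (4), and it can always be arranged by enlarging $a$.

When convenient, we extend $G$ from $\mathcal X\times\mathcal X$ to $\mathbb R^n\times\mathbb R^n$ by projecting both arguments onto $\mathcal X$. The extension is order-preserving, satisfies (3), and obeys $0\le G<\ell v$. Variation of constants shows that solutions with $\varphi$ in $\mathcal X$ remain in $\mathcal X$.

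We also use the comparison principle. If $w$ is locally Lipschitz and $\dot w\ge f(w)$ almost everywhere, then a solution of (2) with $x(0)\le w(0)$ satisfies $x(t)\le w(t)$ for $t\ge0$. This follows by applying Gronwall's inequality to $\|(x-w)^+\|$.

### B. Preliminaries on Max-separable Lyapunov Functions

For $x\in\mathcal X$, define
$$
T(x)=\sup\{s\ge0\mid x\le\omega(s)\}.
$$
The components of $\omega$ are strictly decreasing (Lemma 1 in the Appendix). Hence $T(x)=\min_i\omega_i^{-1}(x_i)$, with $\omega_i^{-1}(0)=\infty$. The function $V=e^{-T}$ is the max-separable Lyapunov function introduced in [8], [9] and used in [1].

The quantity $T$ measures progress in units of delay-free time. An inequality $T(x(t))\ge s\ge0$ means that $x(t)\le\omega(s)$, so it transfers any decay estimate for $\omega$ to $x$.

For unbounded delays, progress must be compared with the number of delay intervals that have elapsed.

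**Definition 1.** A *clock* for $\tau$ is a nondecreasing $C^1$ function $N:[-\tau_{\max},\infty)\to\mathbb R$ such that $N(t)\to\infty$, $\dot N(t)\to0$, and
$$
\limsup_{t\to\infty}\bigl[N(t)-N(t-\tau(t))\bigr]\le1 .
$$
The clock is *exact* if this difference tends to $1$.

A clock plays the role of $\log\mu$ in the $\mu$-stability analysis of [5]. Every delay satisfying Assumption 1 has one. To see this, choose times $t_k$ with $t_{k+1}-t_k\to\infty$ and $t-\tau(t)\ge t_k$ for $t\ge t_{k+1}$, and interpolate $N(t_k)=k/2$. For $0<\gamma<1$, the following formulas give exact clocks for large $t$.

| $\tau(t)$ | $N(t)$ |
|---|---|
| $t^\gamma$ | $t^{1-\gamma}/(1-\gamma)$ |
| $\gamma t$ | $\log t/\log(1/(1-\gamma))$ |
| $t-t^\gamma$ | $\log\log t/\log(1/\gamma)$ |

### C. Preliminaries on Monotone Linear Systems

Let $G(x,y)=Ax+By$ with nonnegative matrices $A,B$, and let $\lambda>0$ be smaller than the decay exponent of (2). By Perron–Frobenius theory, $(A+B)w\le(\ell-\lambda)w$ for some $w>0$. For $\beta=\lambda/(1+\ell h)$,
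$$
(\ell-\beta)e^{-\beta h}\ge(\ell-\beta)(1-\beta h)\ge\ell-\lambda .
$$
Thus $e^{-\beta t}w$ is a supersolution of (1) whenever $\tau(t)\le h$; compare [4]. A delay bounded by $h$ therefore divides the exponent of a linear system by at most $1+\ell h$, whatever the gains and the dimension.

### D. Main Goals

Our aims are (i) to bound $T(x(t))$ from below for all systems satisfying Assumption 2, and (ii) to construct systems that determine the best constants in these bounds.

## III. Decay of Monotone Systems with Delays

Suppose that $a+b\ge\ell$. For $0<\lambda\le\ell$, set
$$
\kappa(\lambda)=\min_{z>0}\frac{a-\ell+\lambda+be^z}{z},
\qquad
\kappa=\kappa(\ell)=\min_{z>0}\frac{a+be^z}{z}. \tag{5}
$$
The first quotient tends to infinity at both ends of $(0,\infty)$, so its minimum is attained at some $z_\lambda>0$. If $a=0$, then $\kappa=eb$. Otherwise $\kappa=a/W(a/(eb))$, where $W$ is the Lambert function.

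Our first estimate does not involve the dimension.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $a+b\ge\ell$, and let $x$ solve (1) with $\varphi$ in $\mathcal X$.*

1. *If $h>0$ and $\tau(t)\le h$ for all $t$, then*
$$
T(x(t))\ge\frac{t}{1+\kappa h}-1-\frac1\ell\left|\log\frac{\|v\|}{m}\right|,\qquad t\ge0 .
$$
2. *If, in addition, $\|\omega(s)\|\le Me^{-\lambda s}$ for all $s\ge0$, where $0<\lambda\le\ell$, then*
$$
\|x(t)\|\le(M+\|v\|)\exp\left(-\frac{\lambda t}{1+\kappa(\lambda)h}\right),\qquad t\ge0 .
$$
3. *If $N$ is a clock for $\tau$, then $\displaystyle\liminf_{t\to\infty}T(x(t))/N(t)\ge1/\kappa$.*

*Proof.* See Appendix A.

The proof compares $x(t)$ with $\omega(s)$ for all pairs $(t,s)$ at once. This device is borrowed from the doubling of variables used by Kružkov [10] and by Crandall and Lions [11] for first-order partial differential equations.

The second estimate does not involve the gains. For $0<\theta\le1$, let $d_n(\theta)$ be the unique positive solution of
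$$
e^{nd}(1-e^{-d})=\theta ,
$$
and put $d_n=d_n(1)$. Thus $e^{-d_n}+e^{-nd_n}=1$. For example, $d_1=\log2$, and $d_2$ is the logarithm of the golden ratio. Substituting $d=c\log n/n$ with $c<1$ and with $c>1$ shows that, for fixed $\theta$,
$$
d_n(\theta)\sim\frac{\log n}{n}\qquad(n\to\infty). \tag{6}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $x$ solve (1) with $\varphi$ in $\mathcal X$.*

1. *If $\tau(t)\le h$ for all $t$, then for every $R>0$,*
$$
\ell\,T(x(t))\ge\frac{d_n(1-e^{-\ell R})}{h+R}\,t-1-\log\frac{\ell\|v\|}{m},\qquad t\ge0 .
$$
2. *If $N$ is a clock for $\tau$, then $\displaystyle\liminf_{t\to\infty}T(x(t))/N(t)\ge d_n/\ell$.*

*Proof.* See Appendix B.

**Example 1.** Consider the non-homogeneous system of [1, Example 2], given by
$$
g(x,y)=\bigl(-5x_1+x_1y_2^2,\ \ y_1-2x_2^2\bigr).
$$
Assumption 2 holds with $v=(4,2)$, $\ell=a=8$, $b=16$ and $m=4$. Scalar comparisons give $\omega_1(s)\le4e^{-s}$ and $\omega_2(s)\le3/(1+s)$.

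Here $\kappa<51$. For delays bounded by $h$, Theorem 1 yields
$$
x(t)\le\omega\left(\frac{t}{1+51h}-1\right),\qquad t\ge1+51h ,
$$
so $\|x(t)\|=O(1/t)$. For $\tau(t)=\gamma t$, either theorem gives $\|x(t)\|=O(1/\log t)$.

## IV. Lower Bounds

All our lower bounds come from one family of systems. Fix $n\ge1$, $q\in(0,1)$, and constants $\ell>0$, $a\ge0$, $b>0$ with $a+b\ge\ell$. Component indices are read modulo $n$. For $k\in\mathbb Z$ and $r\ge0$, let
$$
\Delta_k=q^k-q^{k+n},\qquad p_k(r)=\min\{\Delta_k,(q^k-r)^+\}.
$$

**Definition 2.** The *ring* with parameters $(n,q,\ell,a,b)$ is the system (1) on $\mathbb R^n_+$ with
$$
G_i(x,y)=\sum_{k\equiv i\ (\mathrm{mod}\ n)}\bigl[\ell\Delta_k-a\,p_k(x_i)-b\,p_{k-1}(y_{i-1})\bigr]^+ . \tag{7}
$$

The $k$th summand is nondecreasing in $(x,y)$ and lies in $[0,\ell\Delta_k]$. It vanishes if $x_i\le q^{k+n}$ and $y_{i-1}\le q^{k-1+n}$, since $a\Delta_k+b\Delta_{k-1}\ge\ell\Delta_k$. Hence the series converges locally uniformly, and $G(0,0)=0$.

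The intervals $[q^{k+n},q^k]$ with $k\equiv i$ have disjoint interiors, so
$$
\sum_{k\equiv i}|p_k(r)-p_k(r')|\le|r-r'| .
$$
Therefore (3) holds on all of $\mathbb R^n_+\times\mathbb R^n_+$. By Proposition 1, a ring satisfies Assumption 2 whenever its delay-free version is asymptotically stable.

The ring works as a relay. Component $k$ cannot pass below the level $q^k$ until it learns that component $k-1$ has passed below $q^{k-1}$. Without delays, this signal travels around the ring as a fast front. With delays, each step costs an additional delay interval.

**Theorem 3.** *Let $a+b\ge\ell$, $0<\lambda'<\lambda\le\ell$, and $q=e^{-\lambda/\kappa(\lambda)}$. For every sufficiently large $n$, the ring has the following properties.*

1. *There is $M$ such that every solution of (2) in $\mathbb R^n_+$ satisfies $\|x(t)\|\le Me^{-\lambda't}\|x(0)\|$.*
2. *For every constant delay $h>0$ and every $\varphi>0$, there is $c>0$ such that*
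$$
\|x(t)\|\ge c\exp\left(-\frac{\lambda t}{1+\kappa(\lambda)h}\right),\qquad t\ge0 .
$$
3. *For every delay satisfying Assumption 1 that has an exact clock $N$, and every $\varphi>0$,*
$$
\|x(t)\|\ge\exp\left(-(1+o(1))\frac{\lambda N(t)}{\kappa(\lambda)}\right).
$$

*Proof.* See Appendix D.

The dimension in Theorem 3 does not depend on the delay, so one system is nearly extremal for all these delays simultaneously. Its design draws on lattice Fisher–KPP fronts [12]. It also uses the observation of Brunet and Derrida [13] that a small cutoff changes the speed of such a front only slightly. Here the cutoff comes from closing the lattice into a ring. The proof needs no result from these papers.

A different choice of parameters treats a prescribed dimension.

**Theorem 4.** *Let $n\ge1$, $a\ge0$, $b>\ell$, and*
$$
P>\frac1\ell\left(d_n+\log\frac{b}{b-\ell}\right). \tag{8}
$$
*For every $q<1$ sufficiently close to $1$, the ring has the following properties.*

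1. *There is $M$ such that every solution of (2) in $\mathbb R^n_+$ satisfies $\|x(t)\|\le Mq^{t/P}\|x(0)\|$.*
2. *For every constant delay $h>0$ and every $\varphi>0$, there is $c>0$ such that $\|x(t)\|\ge c\,q^{t/h}$ for $t\ge0$.*
3. *For every delay satisfying Assumption 1 that has an exact clock $N$, and every $\varphi>0$, we have $\|x(t)\|\ge q^{(1+o(1))N(t)}$.*

*Proof.* See Appendix E.

## V. Applications of the Main Results

For a system satisfying Assumption 2, let $x$ be the solution of (1) with $\varphi\equiv v$. Define the *slowdown*, and the *slowdown relative to a clock* $N$, by
$$
K=\limsup_{t\to\infty}\frac{t}{T(x(t))},\qquad K^N=\limsup_{t\to\infty}\frac{N(t)}{T(x(t))}.
$$
If $\|\omega(s)\|\le Me^{-\lambda's}$ and $x(t)\ne0$, then the inequality $x(t)\le\omega(T(x(t)))$ gives
$$
T(x(t))\le\frac1{\lambda'}\log\frac{M}{\|x(t)\|}. \tag{9}
$$

### A. Systems with prescribed gains

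**Corollary 1.** *Fix $\ell>0$, $a\ge0$, $b>0$ with $a+b\ge\ell$. Consider all systems, of any dimension, that satisfy Assumption 2 with these constants.*

1. *For the constant delay $h>0$, the supremum of $K$ is $1+\kappa h$. It is unchanged if all continuous delays bounded by $h$ are allowed.*
2. *For each delay satisfying Assumption 1 that has an exact clock $N$, the supremum of $K^N$ is $\kappa$.*
3. *Let $0<\lambda<\ell$ and $\tau\equiv h>0$. Among the systems with $\|\omega(s)\|=O(e^{-\lambda s})$, the infimum of the decay exponent $\liminf_{t\to\infty}t^{-1}\log(1/\|x(t)\|)$ is $\lambda/(1+\kappa(\lambda)h)$.*

*Proof.* Theorem 1 gives one inequality in each statement. For the opposite ones, apply Theorem 3 with $\lambda=\ell$. By (9),
$$
K\ge\frac{\lambda'}{\ell}(1+\kappa h),\qquad K^N\ge\frac{\lambda'}{\ell}\kappa .
$$
Letting $\lambda'\uparrow\ell$ proves statements 1 and 2.

For statement 3, use Theorem 3 with $(\lambda,\tilde\lambda)$ in place of $(\lambda',\lambda)$, where $\lambda<\tilde\lambda\le\ell$. Since $\kappa(\cdot)$ is nondecreasing, the delayed exponent is at most $\tilde\lambda/(1+\kappa(\lambda)h)$. Let $\tilde\lambda\downarrow\lambda$. ∎

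**Remark 1.** Nothing is lost in the choice (4). For a ring with these constants, $g_i$ depends on $x$ only through $x_i$, with difference quotients in $[-L_1,L_1]$. Hence the exact worst-case slowdown for stable monotone systems in which $g$ has Lipschitz constants $L_1,L_2$ is
$$
1+h\min_{z>0}\frac{2L_1+L_2e^z}{z}.
$$
For $L_1=L_2=L$, this is approximately $1+4.32\,Lh$.

**Remark 2.** The rings are Lipschitz, as in the setting of [1], but they are not $C^1$. We do not claim that the suprema in Corollary 1 are unchanged for smooth systems. Smoothness does not, however, improve the factor in the uniform estimate of Theorem 1.

To see this, let $G$ be a ring. Define $G^\varepsilon$ by averaging $G((x-\varepsilon\xi)^+,(y-\varepsilon\xi')^+)$ against a smooth probability density supported in $[0,1]^{2n}$. Then $G^\varepsilon$ is smooth, $0\le G^\varepsilon\le G$, and $G^\varepsilon\to G$ uniformly. It satisfies Assumption 2 with the same $\ell,a,b,v,m$, and $\omega^\varepsilon\le\omega$.

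A bound $x^\varepsilon(t)\le\omega^\varepsilon(t/K_0-C)$, with $C$ depending only on $n,h,\ell,a,b,v,m$, would pass to the ring as $\varepsilon\to0$. So no such bound holds for all smooth systems when $K_0<1+\kappa h$.

### B. Systems of prescribed dimension

**Corollary 2.** *Fix $\ell>0$ and $n\ge1$. Consider all $n$-dimensional systems that satisfy Assumption 2 with damping $\ell$ and arbitrary finite gains.*

1. *For each delay satisfying Assumption 1 that has an exact clock $N$, the supremum of $K^N$ is $\ell/d_n$.*
2. *The supremum $K_n(h)$ of $K$, over these systems and all continuous delays bounded by $h>0$, satisfies*
$$
\frac{\ell h}{d_n}\le K_n(h)\le\inf_{R>0}\frac{\ell(h+R)}{d_n(1-e^{-\ell R})}. \tag{10}
$$
*In particular, $K_n(h)\sim\ell h/d_n$ as $h\to\infty$ with $n$ fixed, and $K_n(h)\sim\ell h\,n/\log n$ as $n\to\infty$ with $h$ fixed.*

*Proof.* The upper bounds are Theorem 2. Theorem 4 and (9) give $K^N\ge1/P$ and $K\ge h/P$. By taking $b$ large, $P$ can be brought arbitrarily close to $d_n/\ell$.

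For the first asymptotic formula, let $h\to\infty$ and then $R\to\infty$ in (10). For the second, use (6) with $R$ fixed, and then let $R\to0$. ∎

Thus the linear bound $1+\ell h$ has no nonlinear counterpart: no function of $\ell$ and $h$ alone bounds the slowdown.

### C. Systems with delayed coupling only

When $a=0$, the gain and the dimension can be prescribed together at the cost of an absolute constant.

**Corollary 3.** *Fix $n\ge1$, $a=0$, $b\ge2\ell$, and a delay satisfying Assumption 1 that has an exact clock $N$. Over the systems satisfying Assumption 2 with these data,*
$$
\tfrac15\min\{eb,\ell/d_n\}\le\sup K^N\le\min\{eb,\ell/d_n\}.
$$

*Proof.* The upper bound follows from Theorems 1 and 2. By convexity, $-\log(1-r)\le2r\log2$ for $0\le r\le1/2$. The right side of (8) is therefore at most
$$
\frac{d_n}{\ell}+\frac{2\log2}{b}<5\max\left\{\frac{d_n}{\ell},\frac1{eb}\right\}.
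$$
Theorem 4 and (9) give the lower bound. ∎

## VI. Conclusions

Near an asymptotically stable origin, a bounded delay slows a Lipschitz monotone system by at most a constant factor in time. For prescribed damping and gains with $a+b\ge\ell$, the optimal factor is $1+\kappa h$. For prescribed damping and dimension, it grows like $n/\log n$. Under unbounded delays with an exact clock, the corresponding optimal constants are $\kappa$ and $\ell/d_n$.

We have not determined the exact value of $K_n(h)$ for finite $n$ and $h$, or the exact constant when both the gains and the dimension are prescribed.

## Appendix

Both upper bounds use the fact that the speed of $\omega$ cannot drop abruptly. Put
$$
\Gamma(s)=G(\omega(s),\omega(s)),\qquad u(s)=-\dot\omega(s)=\ell\omega(s)-\Gamma(s).
$$

**Lemma 1.** *Under Assumption 2, each function $U_i(s)=e^{\ell s}u_i(s)$ is nondecreasing, and*
$$
me^{-\ell s}\le u_i(s)\le\ell\|v\|,\qquad s\ge0 .
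$$

*Proof.* Since $\omega(r)\le v=\omega(0)$, comparison gives $\omega(s+r)\le\omega(s)$ for $r,s\ge0$. Thus $\Gamma$ is nonincreasing. It is also Lipschitz, so $\dot u=-\ell u-\dot\Gamma\ge-\ell u$ almost everywhere. The bounds follow from $u(0)\ge m\mathbf 1$ and $\Gamma\ge0$. ∎

### A. Proof of Theorem 1

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge0$ and $t_0\ge0$. Let $E$ be a positive $C^1$ function on $[-\tau_{\max},\infty)$ such that $E\ge\|v\|$ on $[-\tau_{\max},t_0]$ and*
$$
\dot E(t)\ge(a-\ell-\alpha)E(t)+bE(t-\tau(t)),\qquad t>t_0 . \tag{11}
$$
*Then every solution of (1) with $\varphi$ in $\mathcal X$ satisfies, for all $s,t\ge0$,*
$$
x(t)\le\omega(s)+e^{\alpha s}E(t)\mathbf 1, \tag{12}
$$
$$
T(x(t))\ge\frac{1}{\alpha+\ell}\log\frac{m}{E(t)}-1 . \tag{13}
$$

*Proof.* Fix $\alpha'>\alpha$ and define
$$
\Phi_i(t,s)=x_i(t)-\omega_i(s)-e^{\alpha's}E(t).
$$
Since $x\le v$ and $\omega>0$, we have $\Phi_i<0$ when $t\le t_0$ and when $s=0$. We also have $\Phi_i<0$ for all large $s$, uniformly for $t$ in a bounded interval.

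Suppose that some $\Phi_i$ is nonnegative somewhere. By compactness, there is a first time $t>t_0$ at which this happens. By continuity, $\Phi_j(t',s')\le0$ for all $j$, all $t'\le t$ and all $s'\ge0$. Moreover, $\Phi_i(t,s)=0$ for some $i$ and some $s>0$.

Write $\varepsilon_0=e^{\alpha's}E(t)$ and $\varepsilon_1=e^{\alpha's}E(t-\tau(t))$. At the point $(t,s)$ we have $\partial_s\Phi_i=0$ and $\partial_t\Phi_i\ge0$, that is,
$$
u_i(s)=\alpha'\varepsilon_0,\qquad \dot x_i(t)\ge e^{\alpha's}\dot E(t). \tag{14}
$$
On the other hand, $x(t)\le\omega(s)+\varepsilon_0\mathbf 1$, with equality in component $i$, and $x(t-\tau(t))\le\omega(s)+\varepsilon_1\mathbf 1$. Monotonicity of $G$, together with (3) and (11), gives
$$
\begin{aligned}
\dot x_i(t)&\le-\ell\bigl(\omega_i(s)+\varepsilon_0\bigr)+\Gamma_i(s)+a\varepsilon_0+b\varepsilon_1\\
&=(a-\ell-\alpha')\varepsilon_0+b\varepsilon_1\\
&<e^{\alpha's}\dot E(t).
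\end{aligned}
$$
This contradicts (14). Hence all $\Phi_i$ are negative, and letting $\alpha'\downarrow\alpha$ proves (12).

For (13), let $s=(\alpha+\ell)^{-1}\log(m/E(t))$. If $s\le1$, the claim holds because $T\ge0$. Otherwise, Lemma 1 gives
$$
\omega(s-1)-\omega(s)\ge me^{-\ell s}\mathbf 1=e^{\alpha s}E(t)\mathbf 1 .
$$
Then (12) yields $x(t)\le\omega(s-1)$. ∎

*Statements 1 and 2.* For $0<\lambda\le\ell$, take
$$
z=z_\lambda,\qquad\beta=z/h,\qquad\alpha=\beta+a-\ell+be^z,\qquad E(t)=\|v\|e^{-\beta t}.
$$
Here $\alpha>0$ because $a+b\ge\ell$. Since $E(t-\tau(t))\le e^zE(t)$, condition (11) holds with $t_0=0$. By (5),
$$
\alpha+\lambda=\beta\bigl(1+\kappa(\lambda)h\bigr).
$$
For $\lambda=\ell$, statement 1 follows from (13) and $\alpha+\ell\ge\ell$. For statement 2, put $s=t/(1+\kappa(\lambda)h)$ in (12). Then $e^{\alpha s}E(t)=\|v\|e^{-\lambda s}$, which gives the claim.

*Statement 3.* Let $\varepsilon>0$, $z=z_\ell$, $\alpha=a-\ell+be^z+\varepsilon$, and $E(t)=Ce^{-zN(t)}$. Condition (11) becomes
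$$
z\dot N(t)+b\,e^{z[N(t)-N(t-\tau(t))]}\le be^z+\varepsilon .
$$
By Definition 1, this holds for all $t$ beyond some $t_0$. Choose $C$ so that $E(t_0)=\|v\|$. Then (13) gives
$$
\liminf_{t\to\infty}\frac{T(x(t))}{N(t)}\ge\frac{z}{\kappa z+\varepsilon}.
$$
Let $\varepsilon\downarrow0$. ∎

### B. Proof of Theorem 2

We use nested boxes, as in the theory of asynchronous iterations [14] and in [5]. The product of the functions $U_i$ controls how quickly the boxes shrink.

Fix $R>0$, and put $\theta=1-e^{-\ell R}$ and $d=d_n(\theta)$. Define $s_0=0$ and
$$
s_{k+1}=T\bigl(\omega(s_k)-\theta u(s_k)/\ell\bigr).
$$
The argument of $T$ equals $(1-\theta)\omega(s_k)+\theta\Gamma(s_k)/\ell$, and lies strictly between $0$ and $\omega(s_k)$. Hence $s_k<s_{k+1}<\infty$.

*Step 1: growth of $s_k$.* Let $\xi_k=\ell(s_{k+1}-s_k)$. By the definition of $T$, some component $i$ satisfies
$$
\frac{\theta u_i(s_k)}{\ell}=\int_{s_k}^{s_{k+1}}u_i(r)\,dr\le U_i(s_{k+1})\,e^{-\ell s_k}\,\frac{1-e^{-\xi_k}}{\ell}.
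$$
The inequality uses Lemma 1. All factors of $\Pi=\prod_jU_j$ are nondecreasing, so
$$
\frac{\Pi(s_{k+1})}{\Pi(s_k)}\ge\frac{\theta}{1-e^{-\xi_k}}.
$$
Lemma 1 also gives $\Pi(s_k)/\Pi(0)\le e^{n\ell s_k+nC_0}$, where $C_0=\log(\ell\|v\|/m)\ge0$. Therefore
$$
\sum_{j<k}F(\xi_j)\ge-nC_0,\qquad F(\xi):=n\xi+\log(1-e^{-\xi})-\log\theta .
$$
The function $F$ is concave, with $F(d)=0$ and $F'(d)>n$. Using $F(\xi)\le F'(d)(\xi-d)$, we obtain
$$
\ell s_k\ge kd-C_0 . \tag{15}
$$

*Step 2: passage through the boxes.* Let $t_0<t_1<\cdots$ satisfy $t_0\ge0$, $t_1-R\ge t_0$, and
$$
t\ge t_{k+1}-R\quad\Longrightarrow\quad t-\tau(t)\ge t_k . \tag{16}
$$
We claim that $x(t)\le\omega(s_k)$ for all $t\ge t_k$. For $k=0$, this is the invariance of $\mathcal X$.

Suppose the claim holds for $k$, and let $t\ge t_{k+1}$. By (16), both arguments of $G$ are at most $\omega(s_k)$ throughout $[t-R,t]$. Variation of constants gives
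$$
x(t)\le(1-\theta)\omega(s_k)+\theta\Gamma(s_k)/\ell\le\omega(s_{k+1}).
$$
This proves the claim.

*Step 3: choice of the times.* If $\tau\le h$, take $t_k=k(h+R)$. Statement 1 follows from (15) with $k=\lfloor t/(h+R)\rfloor$, since $d\le\log2<1$.

If $N$ is a clock, fix $\varepsilon>0$ and choose $t_0\ge0$ such that
$$
N(t+R)-N(t-\tau(t))<1+\varepsilon,\qquad t\ge t_0 .
$$
Choose $t_k$ with $N(t_k)=N(t_0)+k(1+\varepsilon)$. Then $t_1>t_0+R$. For $t\ge t_{k+1}-R$ we have $N(t-\tau(t))>N(t_k)$, so (16) holds. By (15),
$$
\liminf_{t\to\infty}\frac{T(x(t))}{N(t)}\ge\frac{d_n(\theta)}{\ell(1+\varepsilon)}.
$$
Let $\varepsilon\downarrow0$ and $R\to\infty$. ∎

### C. Two Lemmas on the Ring

The first lemma bounds delayed solutions from below.

**Lemma 3.** *Let $x$ be a solution of a ring with $\varphi>0$, under Assumption 1.*

1. *If $\tau$ has an exact clock $N$, then $\|x(t)\|\ge q^{(1+o(1))N(t)}$.*
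2. *If $\tau\equiv h>0$, then $\|x(t)\|\ge c\,q^{t/h}$ for some $c>0$.*
3. *If $\tau\equiv h>0$ and $q=e^{-\lambda/\kappa(\lambda)}$ with $0<\lambda\le\ell$, then $\|x(t)\|\ge c\,e^{-\lambda t/(1+\kappa(\lambda)h)}$ for some $c>0$.*

*Proof.* In the series (7) for $G_k$, keep only the terms with indices $k,k+n,k+2n,\dots$, and drop the positive parts. The sums telescope to give
$$
G_k(x,y)\ge\ell q^k-a(q^k-x_k)^+-b(q^{k-1}-y_{k-1})^+ .
$$
For $k\in\mathbb Z$, put $\delta_k(t)=(q^k-x_k(t))^+$. These functions are locally Lipschitz on $[0,\infty)$, and almost everywhere
$$
\dot\delta_k(t)\le(a-\ell)\delta_k(t)+b\,\delta_{k-1}(t-\tau(t)).
$$
Where $\delta_k>0$, this follows from the bound on $G_k$. On the set where $\delta_k=0$, the derivative vanishes almost everywhere.

Choose $k_0$ with $\varphi\ge q^{k_0}\mathbf 1$. For $k\ge k_0$, the function $\delta_k$ vanishes on the initial interval, and hence
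$$
\delta_k(t)\le b\int_0^te^{(a-\ell)(t-r)}\,\delta_{k-1}(r-\tau(r))\,dr,\qquad t\ge0 . \tag{17}
$$

*Statements 1 and 2.* Fix $\varepsilon\in(0,1)$, and choose $t_0\ge0$ such that $N(t)-N(t-\tau(t))\ge1-\varepsilon$ for $t\ge t_0$. Since $x(t)\ge e^{-\ell t}\varphi(0)>0$, we may increase $k_0$ so that $\delta_k=0$ on $[-\tau_{\max},t_0]$ for all $k\ge k_0$. We claim that, for $k\ge k_0$,
$$
N(t)<N(t_0)+(k-k_0)(1-\varepsilon)\quad\Longrightarrow\quad\delta_k(t)=0 . \tag{18}
$$
This is clear for $k=k_0$. In the induction step, the integrand in (17) vanishes for $r\le t_0$ by the choice of $k_0$. It vanishes for $t_0<r\le t$ by the induction hypothesis, since $N(r-\tau(r))\le N(t)-(1-\varepsilon)$.

Given $t\ge t_0$, take the least $k\ge k_0$ to which (18) applies. Then
$$
\|x(t)\|\ge q^k\ge c_\varepsilon\,q^{N(t)/(1-\varepsilon)}
$$
for some $c_\varepsilon>0$ independent of $t$. As $\varepsilon$ is arbitrary, statement 1 follows. The same induction with $N(t)=t/h$, $\varepsilon=0$ and $t_0=0$ proves statement 2.

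*Statement 3.* Let $z=z_\lambda$ and $\mu=a-\ell+be^z=\kappa(\lambda)z-\lambda$. Then $\mu>0$. We claim that, for some $C>0$,
$$
\delta_k(t)\le Ce^{\mu(t-kh)-zk},\qquad k\ge k_0,\quad t\ge-h .
$$
For $k=k_0$, this holds with $C$ large, because $\delta_{k_0}\le q^{k_0}$. The induction step follows from (17) and the identity $be^z/(\mu-a+\ell)=1$.

Since $z-\lambda/\kappa(\lambda)=\mu/\kappa(\lambda)$, we obtain
$$
\frac{\delta_k(t)}{q^k}\le C\exp\left(\mu\left[t-k\left(h+\frac1{\kappa(\lambda)}\right)\right]\right).
$$
Let $k\ge k_0$ be the least integer for which the right side is at most $1/2$. Then $k=t/(h+1/\kappa(\lambda))+O(1)$ and $x_k(t)\ge q^k/2$. This is the required bound. ∎

The second lemma turns a scalar profile into a traveling supersolution of the delay-free ring.

**Lemma 4.** *Let $P>0$ and $q>e^{-\ell P}$. Let $\eta:\mathbb R\to[0,1]$ be Lipschitz, nondecreasing, zero on $(-\infty,0]$, and $C^1$ on $(0,\infty)$, with $1-\eta(t)=O(e^{-\ell t})$ as $t\to\infty$. Put*
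$$
\zeta(t)=\eta(t)-\sum_{j\ge1}q^{-jn}\bigl(1-\eta(t+jnP)\bigr).
$$
*Suppose that*
$$
\dot\eta(t)+\ell\eta(t)\le\min\left\{\ell,\ a\,\zeta(t)^++\frac bq\,\zeta(t+P)^+\right\},\qquad t>0 . \tag{19}
$$
*Then there is $M$ such that every solution of the delay-free ring satisfies $\|x(t)\|\le Mq^{t/P}\|x(0)\|$.*

*Proof.* For $t\in\mathbb R$, define
$$
w_i(t)=\sum_{k\equiv i}\Delta_k\bigl(1-\eta(t-kP)\bigr).
$$
Locally uniformly in $t$, the terms are $O(q^k)$ as $k\to\infty$ and $O((qe^{\ell P})^k)$ as $k\to-\infty$. Their derivatives obey the same bounds, since $0\le\dot\eta\le\ell(1-\eta)$. Thus $w$ is locally Lipschitz, and it may be differentiated term by term for $t\notin P\mathbb Z$.

Let $k\equiv i$. Since $q^k$ is the sum of the $\Delta_j$ with $j\ge k$ and $j\equiv i$,
$$
\begin{aligned}
q^k-w_i(t)&=\sum_{j\ge k,\ j\equiv i}\Delta_j\,\eta(t-jP)-\sum_{j<k,\ j\equiv i}\Delta_j\bigl(1-\eta(t-jP)\bigr)\\
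&\ge\Delta_k\,\zeta(t-kP).
\end{aligned}
$$
Write $r=t-kP$. As $\zeta\le1$ and $\Delta_{k-1}=\Delta_k/q$, it follows that
$$
p_k(w_i(t))\ge\Delta_k\,\zeta(r)^+,\qquad p_{k-1}(w_{i-1}(t))\ge\frac{\Delta_k}{q}\,\zeta(r+P)^+ .
$$
If $r>0$, then (19) shows that the $k$th summand of $G_i(w(t),w(t))$ is at most
$$
\Delta_k\bigl(\ell-\ell\eta(r)-\dot\eta(r)\bigr).
$$
If $r<0$, this expression equals $\ell\Delta_k$, so the bound holds again. Summing over $k\equiv i$ gives $G_i(w,w)\le\ell w_i+\dot w_i$. Hence $\dot w\ge f(w)$ almost everywhere.

Finally, $w_{i+1}(t+P)=qw_i(t)$. Each function $q^{-t/P}w_i(t)$ is therefore continuous, positive and $nP$-periodic. So there are $c_1,c_2>0$ with
$$
c_1q^{t/P}\mathbf 1\le w(t)\le c_2q^{t/P}\mathbf 1,\qquad t\in\mathbb R .
$$
Given $x(0)\ne0$, choose $t_*\in\mathbb R$ with $c_1q^{t_*/P}=\|x(0)\|$. Comparison yields $x(t)\le w(t_*+t)$, which proves the lemma with $M=c_2/c_1$. ∎

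### D. Proof of Theorem 3

Statements 2 and 3 are contained in Lemma 3. For statement 1, we construct a profile for Lemma 4. Put
$$
P=\frac{\lambda}{\kappa(\lambda)\lambda'},\qquad B=\frac bq,\qquad\sigma=a+B-\ell>0 .
$$
Then $q=e^{-\lambda'P}>e^{-\ell P}$ and $\kappa(\lambda)P>1$.

*Step 1: a polynomial inequality.* For $\mu\ge0$, let
$$
\chi(\mu)=a-\ell+Be^{\mu P}-\mu .
$$
Applying (5) with $z=(\mu+\lambda')P$ gives $\chi(\mu)\ge(\kappa(\lambda)P-1)\mu$. Also $\chi(0)=\sigma$. Thus $\chi>0$ on $[0,\infty)$.

The continuous functions
$$
\chi_\nu(\mu)=a-\ell+B\left(1+\frac{\mu P}{\nu}\right)^\nu-\mu,\qquad\nu=2,3,\dots,
$$
increase pointwise to $\chi$, and $\chi_2>0$ outside a compact interval. By compactness, $\chi_\nu>0$ on $[0,\infty)$ for some $\nu\ge2$. Substituting $\mu=\nu/t$ and multiplying by $t^\nu$ gives
$$
H(t):=(a-\ell)t^\nu+B(t+P)^\nu-\nu t^{\nu-1}>0
$$
for $t>0$. This also holds at $t=0$, where $H(0)=BP^\nu$.

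*Step 2: the profile.* Let $t_1=P+2\nu/\sigma$, and define $\varepsilon>0$ by
$$
\varepsilon\bigl(\nu t_1^{\nu-1}+\ell t_1^\nu\bigr)=\ell .
$$
Set $\eta(t)=0$ for $t\le0$ and $\eta(t)=\varepsilon t^\nu$ for $0\le t\le t_1$. For $t\ge t_1$, continue $\eta$ as the solution of $\dot\eta=\ell(1-\eta)$.

Then $\eta$ is $C^1$ and nondecreasing, and $\dot\eta+\ell\eta\le\ell$. There is $C$ such that $0<1-\eta(t)\le Ce^{-\ell t}$ for $t\ge0$. The ratio $\dot\eta/\eta$ is nonincreasing on $(0,\infty)$.

Consider the margin
$$
S(t)=a\eta(t)+B\eta(t+P)-\dot\eta(t)-\ell\eta(t).
$$
On $[0,t_1-P]$ it equals $\varepsilon H(t)$, which has a positive minimum there. For $t\ge t_1-P$ we have $\dot\eta/\eta\le\sigma/2$, and therefore
$$
S(t)\ge\frac\sigma2\,\eta(t)\ge\frac\sigma2\,\eta(t_1-P)>0 .
$$
Thus $S_0:=\inf_{t\ge0}S(t)$ is positive.

*Step 3: closing the ring.* None of the choices above depends on $n$. For $t\ge0$,
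$$
0\le\eta(t)-\zeta(t)\le C\sum_{j\ge1}e^{-jn(\ell-\lambda')P}.
$$
For all sufficiently large $n$, the right side is at most $S_0/(a+B)$. Then (19) holds. Lemma 4 gives
$$
\|x(t)\|\le Mq^{t/P}\|x(0)\|=Me^{-\lambda't}\|x(0)\| .
$$
This proves statement 1. ∎

### E. Proof of Theorem 4

Statements 2 and 3 are contained in Lemma 3. For statement 1, condition (8) and the definition of $d_n$ give
$$
e^{-\ell P}<\left(1-\frac\ell b\right)e^{-d_n}=\left(1-\frac\ell b\right)\bigl(1-e^{-nd_n}\bigr)<\left(1-\frac\ell b\right)\bigl(1-e^{-n\ell P}\bigr).
$$
Hence, for all $q<1$ sufficiently close to $1$, we have $q>e^{-\ell P}$ and
$$
e^{-\ell P}\le\left(1-\frac\ell b\right)\bigl(1-q^{-n}e^{-n\ell P}\bigr). \tag{20}
$$

Take $\eta(t)=(1-e^{-\ell t})^+$. For $t>0$ we have $\dot\eta+\ell\eta=\ell$. Summing the geometric series in the definition of $\zeta$ and using (20) gives
$$
\zeta(t+P)=1-\frac{e^{-\ell(t+P)}}{1-q^{-n}e^{-n\ell P}}\ge\frac\ell b .
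$$
Thus (19) holds, and Lemma 4 completes the proof. ∎
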